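# The Communication Cost of Robustness: Tight Round Complexity of Nonconvex Distributionally Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Li recast KL-regularized distributionally robust federated learning (FL) as a composition problem. They solved it in $O(\varepsilon^{-4})$ rounds, with constants exponential in the inverse of the regularization parameter $\gamma$. We determine the round complexity of this problem up to universal constants, for every $\gamma\ge0$ and every participation level. Suppose that $m$ of $n$ devices take part in each round, the losses are $L$-smooth, their gradients differ by at most $G$, and the initial gap is $\Delta$. For $\varepsilon\lesssim\min\{\sqrt{L\Delta},G/\sqrt n\}$, reaching $\varepsilon$-stationarity takes

$$\Theta\Big(\frac nm+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt n+n\theta}{m}\Big)\Big),\qquad \theta=\min\Big\{1,\Big(\frac{\varepsilon^2}{L\gamma}\Big)^{1/4},\Big(\frac{\varepsilon G}{\sqrt n\,L\gamma}\Big)^{1/2}\Big\}$$

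rounds. The upper bound is attained by a new algorithm. The lower bound covers all randomized first-order protocols with adaptive device selection and $\tau$ local steps, provided that $n\gtrsim\log(\tau L\Delta/\varepsilon^2)$.

## 1 Introduction

We consider $n\ge2$ devices with smooth, possibly nonconvex losses $f_1,\dots,f_n$, and the problem

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w):=\max_{p\in\Lambda_n}\Big\{\sum_{i=1}^np_if_i(w)-\gamma\sum_{i=1}^np_i\log(np_i)\Big\},\tag{1}$$

where $\Lambda_n$ is the probability simplex. For $\gamma=0$, $F$ is the largest loss. For $\gamma>0$, the inner maximization gives [1, Lemma 1]

$$F(w)=\gamma\log\Big(\frac1n\sum_{i=1}^ne^{f_i(w)/\gamma}\Big).\tag{2}$$

Huang and Li [1] observed that dropping the logarithm leaves an average over devices, to which device sampling and local steps apply. This raises a basic question: is robust FL really as cheap as ordinary FL?

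For an ordinary average, a stationary point costs $\Theta(n+\sqrt nL\Delta/\varepsilon^2)$ device contacts [15, 19]. We show that for (1) the factor $\sqrt n$ becomes $\sqrt n+n\theta$, where

$$\theta=\min\Big\{1,\Big(\frac{\varepsilon^2}{L\gamma}\Big)^{1/4},\Big(\frac{\varepsilon G}{\sqrt n\,L\gamma}\Big)^{1/2}\Big\}.\tag{3}$$

With $\gamma_*=\min\{n^2\varepsilon^2,\sqrt n\,\varepsilon G\}/L$, there are four regimes, of which the third may be empty.

| Regularization | Optimal factor multiplying $L\Delta/\varepsilon^2$ |
|---|---|
| $\gamma\le\varepsilon^2/L$ | $n$ |
| $\varepsilon^2/L\le\gamma\le\min\{\gamma_*,G^2/(nL)\}$ | $n\,(\varepsilon^2/(L\gamma))^{1/4}$ |
| $G^2/(nL)\le\gamma\le\gamma_*$ | $n^{3/4}(\varepsilon G/(L\gamma))^{1/2}$ |
| $\gamma\ge\gamma_*$ | $\sqrt n$ |

### 1.1 Applications

**1) Distributionally robust federated learning.** Problem (1) contains agnostic FL [2, 3] and tilted risk minimization [4]. For agnostic FL, our lower bound shows that device sampling and local steps together save at most a constant factor in contacts in the worst case. For tilted risk with $\gamma\ge\gamma_*$, robustness is free, although the smoothness constant of $F$ can be of order $L+G^2/\gamma\gg L$.

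As an intermediate example, take $L=G=\Delta=1$ and $\gamma=\varepsilon=1/n$. The best earlier bound we know is $O(\varepsilon^{-3})$ contacts, and ordinary FL needs $\Theta(\varepsilon^{-5/2})$. The true cost is $\Theta(\varepsilon^{-11/4})$.

**2) Model-agnostic meta learning.** Task-robust MAML [22] and its regularized version [1] are instances of (1) with $f_i(w)=l_i(w-\alpha\nabla l_i(w))$. Suppose that $\|\nabla l_i\|\le G_0$, $\|\nabla^2l_i\|\le L_0$, the Hessians are $L_1$-Lipschitz, and $\alpha\le1/L_0$. By the chain rule, as in [23], our upper bound applies with $L=4L_0+\alpha L_1G_0$ and $G=4G_0$.

### 1.2 Contributions

1. We give an algorithm attaining the bound in the abstract (Theorem 1). Its cost contains no logarithm and does not depend on the range of the losses. It remains finite when $G=\infty$.
2. We prove a matching lower bound (Theorem 2), with no linear-span restriction on the protocol.
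3. Together, the two theorems identify the thresholds $\varepsilon^2/L$ and $\gamma_*$, and the two rates of order $\varepsilon^{-3/2}$ between them.

Only communication is counted. The server chooses the participants, stores one gradient per device, and solves convex subproblems exactly.

## 2 Related Works

### 2.1 Federated Learning

Agnostic FL is due to Mohri et al. [2], and Deng et al. [3] added local steps and device sampling. Bai et al. [5] recently obtained $O(\varepsilon^{-8}\log^2n)$ rounds for nonconvex losses with one sample per device and round. For compositional FL, the bound of [1] was improved to $O(\varepsilon^{-3})$ rounds in [6] and $\tilde O(\varepsilon^{-2})$ in [7]. Both use all devices in every round, and their constants depend on the smoothness of the outer function. These works also bound the number of local samples, which we do not optimize.

### 2.2 Composition Optimization

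The prox-linear method [10] solves (1) with $O(nL\Delta/\varepsilon^2)$ contacts. Variance-reduced composition methods [8, 9] apply to (2), and [8] has a $\sqrt n$ dependence. Their bounds involve the smoothness constant of $F$ and factors exponential in the loss range divided by $\gamma$. Variance reduction was combined with prox-linear steps in [11], for a convex function of an average of maps.

For convex losses, Carmon et al. [12] used the exponentiated objective inside a small ball. In [13] they enlarged the ball by linearizing the losses, and left variance reduction in the larger ball for future work. Our algorithm borrows both ideas. It also uses the recursive estimator of SARAH and SPIDER [14, 15], and Bregman steps with the geometric telescoping of [16].

### 2.3 Lower Bounds

We use the randomly rotated chains of Carmon et al. [17], the smooth progress indicator of Arjevani et al. [18], and an oracle model in the style of [21]. The $\sqrt n$ lower bound for averages of individually smooth functions is due to Peng et al. [19]. We rederive that term in the form needed here and claim no novelty for it. Bounds for general finite-sum minimax problems appear in [20], but a lower bound for that larger class does not transfer to (1). The new part of our lower bound is the term $n\theta$.

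**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $O,\Omega,\Theta,\lesssim$ hide only such constants.

## 3 Anchored Compositional Federated Learning

The algorithm runs in epochs. At the anchor $w_0$ of an epoch, the server collects all tangent planes and defines

$$a_i=\nabla f_i(w_0),\qquad \ell_i(w)=f_i(w_0)+\langle a_i,w-w_0\rangle,\qquad e_i=f_i-\ell_i .$$

Let $M$ be the convex function obtained from $F$ by replacing each $f_i$ with $\ell_i$. It captures the large curvature of $F$, and the server knows it exactly. For $\gamma>0$, put

$$q_i(w)=\frac{e^{\ell_i(w)/\gamma}}{\sum_je^{\ell_j(w)/\gamma}},\qquad \rho_i=e^{e_i/\gamma},\qquad D(u,w)=M(u)-M(w)-\langle\nabla M(w),u-w\rangle .$$

Sampling is used only to track the correction $\sum_iq_i\varphi_i$, where

$$\varphi_i(w)=\rho_i(w)\nabla e_i(w)+\kappa\,(\rho_i(w)-1)\,a_i,\qquad \kappa\in\{0,1\}.$$

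The second term corrects the stale weights, and its variance grows with $G$. The switch $\kappa$ drops it when $G$ is large.

**Algorithm 1 (Anchored ComFedL).** Input: $\delta,K,\kappa,b,S$. Set $\bar w_0=0$. For $s=0,\dots,S-1$:

1. Set $w_0=\bar w_s$. Collect $f_i(w_0)$ and $a_i$ from all devices.
2. If $\|a_1\|>3G$, set $w_t=w_0-t\delta a_1/\|a_1\|$ for $t\le K$ and go to line 5.
3. Let $w_1$ minimize $M(u)$ over $\|u-w_0\|\le\delta$. Set $v_0=0$.
4. For $t=1,\dots,K-1$:
   - Draw a multiset $\mathcal C_t$ of $b$ independent indices from $\bar q=\frac12(q(w_t)+q(w_{t-1}))$. These devices return their values and gradients at $w_{t-1}$ and $w_t$.
   - Set $\displaystyle v_t=v_{t-1}+\frac1b\sum_{i\in\mathcal C_t}\frac{q_i(w_t)\varphi_i(w_t)-q_i(w_{t-1})\varphi_i(w_{t-1})}{\bar q_i}$ and $g_t=\nabla M(w_t)+v_t$.
   - Let $w_{t+1}$ minimize $\langle g_t,u-w_t\rangle+\frac54D(u,w_t)$ over $\|u-w_t\|\le\delta$.
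5. Set $\bar w_{s+1}=w_K$.

Output $w_t$ for a uniformly random epoch and a uniformly random $t\in\{0,\dots,K-1\}$.

For a small universal constant $c_0\le10^{-4}$, we choose

$$\delta=\frac{c_0\varepsilon}L,\qquad \sigma=L\delta^2,\qquad K_0=\frac1{10}\Big(\frac\gamma\sigma\Big)^{1/4},\qquad K_1=\Big(\frac{\gamma\sqrt n}{G\delta}\Big)^{1/2},\qquad \kappa=\mathbf 1\{K_1>K_0\},$$

$$K=\max\big\{1,\big\lfloor\min\{\sqrt n,\ n/m,\ K_\kappa\}\big\rfloor\big\},\quad r=K\delta,\quad \Xi=1+\frac{\kappa Gr}\gamma,\quad b=\lceil100K\Xi^2\rceil,\quad S=\Big\lceil\frac\Delta{K\sigma}\Big\rceil .$$

Here $\Xi=1$ whenever $\kappa=0$. If $\gamma=0$, then $K=1$ and line 4 is empty.

## 4 Theoretical Analysis

We begin with a lemma on the curvature of (2). We then state the model, analyze Algorithm 1, and prove the lower bound.

### 4.1 A Key Lemma

For $\gamma>0$, a positive $q\in\Lambda_n$ and $z\in\mathbb R^n$, let

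$$J_q(z)=\gamma\log\sum_iq_ie^{z_i/\gamma}-\langle q,z\rangle .$$

**Lemma 1.**

(a) If $p\in\Lambda_n$ and $e^{-\beta}\le p_i/q_i\le e^\beta$ for all $i$, then $e^{-\beta}J_q\le J_p\le e^\beta J_q$.

(b) Let $q'_i\propto q_ie^{z_i/\gamma}$. Then $J_q(z)=\gamma\,\mathrm{KL}(q\|q')$, and for all $\nu\in\mathbb R^n$,
$$|J_q(z+\nu)-J_q(z)|\le\sqrt{2J_q(z)/\gamma}\,\|\nu\|_\infty+\|\nu\|_\infty^2/(2\gamma).$$

(c) For $0<\lambda\le1$, we have $\sum_iq_i|z_i-\langle q,z\rangle|\le2J_q(z)/\lambda+2\gamma\lambda$.

*Proof.* Let $\psi(x)=e^x-1-x\ge0$. Differentiating in $t$ shows that

$$J_q(z)=\min_{t\in\mathbb R}\ \gamma\sum_iq_i\,\psi\big((z_i-t)/\gamma\big).\tag{4}$$

This gives (a).

The identity in (b) follows by substitution. Moreover,
$$J_q(z+\nu)=J_q(z)+\langle q'-q,\nu\rangle+J_{q'}(\nu).$$
Pinsker's inequality bounds the middle term, and Hoeffding's lemma bounds the last.

For (c), the conjugate of $\psi$ satisfies $\psi^*(x)=(1+x)\log(1+x)-x\le x^2$ on $[-1,1]$. Hence $\lambda|x|\le\psi(x)+\lambda^2$. At the minimizer $t$ in (4), this gives $\sum_iq_i|z_i-t|\le J_q(z)/\lambda+\gamma\lambda$. Replacing $t$ by $\langle q,z\rangle$ at most doubles the left side. ∎

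### 4.2 Assumptions and Communication Model

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f_i(w)-\nabla f_j(w)\|\le G$ for all $i,j,w$. The value $G=\infty$ is allowed.

**Assumption 3.** $F(0)-\inf F\le\Delta$.

The subdifferential $\partial F(w)$ consists of the vectors $\sum_ip_i\nabla f_i(w)$ with $p$ a maximizer in (1). We call $w$ an *$\varepsilon$-solution* if it lies within distance $\varepsilon/L$ of a point where $\partial F$ contains a vector of norm at most $\varepsilon$. This is the usual near-stationarity criterion for weakly convex functions [10, 24], and it also covers $\gamma=0$. Remark 1 treats the criterion $\|\nabla F(w)\|\le\varepsilon$.

In each *round*, the server selects at most $m$ devices, where $1\le m\le n$. Each selected device receives the full record of the earlier rounds. It evaluates $(f_i,\nabla f_i)$ at up to $\tau$ adaptively chosen points and returns all the results. All choices, including the output, may be arbitrary randomized functions of the available information.

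Let $\mathcal R$ be the least number of rounds that suffices, in every dimension, to return an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 1–3.

### 4.3 Convergence Analysis

Throughout this subsection, $\varepsilon\le G/\sqrt n$. We fix an epoch and condition on its anchor. Its iterates stay in the ball $\mathcal B$ of radius $r$ around $w_0$.

In Lemmas 2 and 3, we assume that $K\ge2$ and that line 2 is not triggered, so $\|a_i\|\le4G$. Put $\beta=Lr^2/\gamma$. The choice of $K$ gives

$$\beta\le10^{-4},\qquad\text{and}\qquad \beta K^2\le10^{-4}\ \text{ if }\kappa=0.\tag{5}$$

On $\mathcal B$ we have $|e_i|\le\beta\gamma/2$, $|\rho_i-1|\le\beta$ and $\|\nabla e_i\|\le Lr$. Define

$$h=\nabla M+\sum_iq_i\varphi_i .$$

**Lemma 2.** For each $w\in\mathcal B$ there is $c_w\in[0.99,1.01]$ such that, for all $u\in\mathcal B$,

$$\big|F(u)-F(w)-c_w\langle h(w),u-w\rangle-D(u,w)\big|\le\tfrac1{10}D(u,w)+C\big(L\|u-w\|^2+\sigma\big).$$

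*Proof.* Evaluate $q$, $\rho_i$ and all gradients at $w$. Let $Z=\sum_iq_i\rho_i$. The true weights are $p_i=q_i\rho_i/Z$, so $p_i/q_i\in[e^{-\beta},e^\beta]$. Put

$$z_i=\langle a_i,u-w\rangle,\qquad \nu_i=\langle\nabla e_i,u-w\rangle,\qquad E=L\|u-w\|^2 .$$

Then $D:=D(u,w)=J_q(z)$ and $\|\nu\|_\infty^2\le\beta\gamma E$. By smoothness and (2),

$$|F(u)-F(w)-\langle\nabla F,u-w\rangle-J_p(z+\nu)|\le E/2 .$$

Lemma 1(b) gives $|J_q(z+\nu)-D|\le\sqrt{2\beta DE}+\beta E/2\le\beta D+E$. Combining this with Lemma 1(a), we obtain

$$|F(u)-F(w)-\langle\nabla F,u-w\rangle-D|\le3\beta D+3E.\tag{6}$$

If $\kappa=1$, then $h=Z\nabla F$, and we take $c_w=1/Z$.

If $\kappa=0$, we take $c_w=1$ and use the identity

$$\nabla F-h=\Big(\frac1Z-1\Big)\sum_iq_i\rho_i\nabla e_i+\frac1Z\sum_iq_i(\rho_i-1)(a_i-\nabla M).$$

By (5), the first term has norm at most $\beta Lr\le L\delta$, so its inner product with $u-w$ is at most $E+\sigma$ in absolute value. For the second term, Lemma 1(c) with $\lambda=80\beta$ gives the bound

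$$2\beta\sum_iq_i|z_i-\langle q,z\rangle|\le D/20+320\gamma\beta^2 .$$

Since $\gamma\beta^2=\beta K^2\sigma\le\sigma$, the claim follows from (6). ∎

Set $g_0=\nabla M(w_0)$, $\lambda_0=1$, and $\lambda_t=5/4$ for $t\ge1$. Every step minimizes

$$\Phi_t(u)=\langle g_t,u-w_t\rangle+\lambda_tD(u,w_t)$$

over a ball of radius $\delta$. Define the predicted decrease $\pi_t=-\Phi_t(w_{t+1})$ and the error $\mathcal E_t=\|g_t-h(w_t)\|$. With $d_t=\nabla\Phi_t(w_{t+1})$, we have for all $u$

$$\Phi_t(u)=-\pi_t+\langle d_t,u-w_{t+1}\rangle+\lambda_tD(u,w_{t+1}).\tag{7}$$

Optimality of $w_{t+1}$ gives $\langle d_t,w_t-w_{t+1}\rangle=\delta\|d_t\|$. Taking $u=w_t$ in (7) therefore yields

$$\pi_t=\delta\|d_t\|+\lambda_tD(w_t,w_{t+1}).\tag{8}$$

**Lemma 3.** Let $\bar\pi=\frac1K\sum_{t<K}\mathbb E\pi_t$. Then $\delta\,\mathbb E\mathcal E_t\le3\sigma+\bar\pi/8$ for all $t<K$.

*Proof.* On $\mathcal B$ we have $\|\nabla\rho_i\|\le1.01Lr/\gamma$. Hence $\varphi_i$ is $5L\Xi$-Lipschitz there. Since $\varphi_i(w_0)=0$, also $\|\varphi_i\|\le5L\Xi r$.

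Write $q=q(w_{t-1})$ and $q'=q(w_t)$. By Lemma 1(b) and (8),

$$\sum_i\frac{(q_i'-q_i)^2}{\bar q_i}\le4\sum_i\Big(\sqrt{q'_i}-\sqrt{q_i}\Big)^2\le4\,\mathrm{KL}(q'\|q)=\frac{4D(w_{t-1},w_t)}\gamma\le\frac{4\pi_{t-1}}\gamma .$$

Split the numerator in line 4 as
$$q_i'\big(\varphi_i(w_t)-\varphi_i(w_{t-1})\big)+(q'_i-q_i)\varphi_i(w_{t-1}).$$
Since $q_i'\le2\bar q_i$, one sampled term has conditional second moment at most

$$4(5L\Xi\delta)^2+8(5L\Xi r)^2\pi_{t-1}/\gamma\le100L\Xi^2(\sigma+\pi_{t-1}).$$

The sequence $g_t-h(w_t)$ is a martingale starting at zero. By the choice of $b$, it follows that $\mathbb E\mathcal E_t^2\le L(\sigma+\bar\pi)$. Thus $\delta\,\mathbb E\mathcal E_t\le\sqrt{\sigma(\sigma+\bar\pi)}\le3\sigma+\bar\pi/8$. ∎

We measure stationarity by

$$\chi(w)=F(w)-\min_{\|u-w\|\le\delta}F(u).$$

Lemma 2 has an error proportional to $D$, so one small $\pi_t$ does not directly bound $\chi(w_t)$. The next proof cancels this error against earlier steps, back to the anchor, where it is absent.

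**Lemma 4.** There are universal constants $C',C''\ge1$, independent of $c_0$, such that every epoch satisfies

$$\sum_{t<K}\mathbb E\min\{\chi(w_t),\varepsilon\delta\}\le C'\big(F(w_0)-\mathbb EF(w_K)\big)+C''K\sigma .$$

*Proof.* Suppose first that line 2 is triggered. Since $Lr\le\varepsilon\sqrt n\le G$, every $f_i$ decreases by at least $2Gr-Lr^2/2\ge K\varepsilon\delta$. So does $F$, and the claim holds.

Suppose next that $K=1$, and put $\pi_0=M(w_0)-M(w_1)\ge0$. Since $|F-M|\le\sigma/2$ on $\mathcal B$, we have $\chi(w_0)\le\pi_0+\sigma/2$ and $F(w_1)\le F(w_0)-\pi_0+\sigma/2$. The claim holds again.

In the remaining case, put $R_t(u)=2\mathcal E_t\|u-w_t\|+C(L\|u-w_t\|^2+\sigma)$. For $t\ge1$ and $u\in\mathcal B$, Lemma 2 gives

$$c_{w_t}\Phi_t(u)-\tfrac12D(u,w_t)-R_t(u)\le F(u)-F(w_t)\le c_{w_t}\Phi_t(u)+R_t(u).\tag{9}$$

For $t=0$ we have $\Phi_0=M-F(w_0)$. Hence (9) holds with $c_{w_0}=1$ and without the term $\frac12D(u,w_0)$.

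Taking $u=w_{t+1}$ in (9) gives

$$F(w_{t+1})-F(w_t)\le-\pi_t/2+2\delta\mathcal E_t+C\sigma.\tag{10}$$

Summing over $t$ and using Lemma 3, we get

$$K\bar\pi/4\le F(w_0)-\mathbb EF(w_K)+CK\sigma.\tag{11}$$

Let $X_k=\pi_k+\delta\mathcal E_k+\sigma$. Fix $t<K$, and let $u\in\mathcal B$ attain the minimum in $\chi(w_t)$. For $k\le t$, both $w_k$ and $w_{k+1}$ are within $(t-k+2)\delta$ of $u$. Use (7), (8), the left side of (9), and $c_{w_k}\lambda_k\ge1$ to obtain

$$F(w_k)-F(u)\le\tfrac12\mathbf 1\{k\ge1\}D(u,w_k)-D(u,w_{k+1})+C(t-k+1)^2X_k .$$

By (10), we also have $F(w_t)-F(w_k)\le C\sum_{l=k}^{t-1}X_l$. Add these two inequalities, multiply by $2^{k-t}$, and sum over $k=0,\dots,t$. The divergences telescope to $-D(u,w_{t+1})\le0$, so

$$\chi(w_t)\le C\sum_{k\le t}2^{k-t}(t-k+1)^2X_k .$$

Therefore $\sum_t\mathbb E\chi(w_t)\le C\sum_k\mathbb EX_k\le CK(\bar\pi+\sigma)$ by Lemma 3. Inequality (11) completes the proof. ∎

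**Theorem 1.** Let Assumptions 1–3 hold, with $\gamma\ge0$ and $\varepsilon\le G/\sqrt n$. With probability at least $3/4$, Algorithm 1 returns an $\varepsilon$-solution. It uses

$$O\Big(\frac nm+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt n+n\theta}m\Big)\Big)\tag{12}$$

rounds, with $\tau=1$ and messages of $O(d)$ real numbers.

*Proof.* Sum Lemma 4 over the epochs. The output $w$ satisfies

$$\mathbb E\min\{\chi(w),\varepsilon\delta\}\le\frac{C'\Delta}{SK}+C''\sigma\le(C'+C'')c_0\,\varepsilon\delta .$$

For small $c_0$, Markov's inequality gives $\chi(w)<\varepsilon\delta$ with probability at least $3/4$. On that event, $F(u)+\varepsilon\|u-w\|$ attains its minimum over $\|u-w\|\le\delta$ at an interior point. There $\partial F$ contains a vector of norm at most $\varepsilon$, so $w$ is an $\varepsilon$-solution.

An epoch takes at most $\lceil n/m\rceil+2(K-1)\lceil b/m\rceil$ rounds. We have $K\le n/m$, and for $K\ge2$,

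$$Kb\lesssim K^2+\kappa K^4G^2\delta^2/\gamma^2\le2n .$$

Hence an epoch takes $O(n/m)$ rounds. Finally, $S\lesssim1+L\Delta/(K\varepsilon^2)$ and $1/K\lesssim n^{-1/2}+m/n+\theta$. ∎

**Remark 1 (small gradients).** Let $\gamma>0$ and $G<\infty$. A further $O\big(\frac nm\log(2+\frac{G^2}{L\gamma})\big)$ rounds give a point with $\|\nabla F\|\le3\varepsilon$.

Indeed, if $\chi(w)<\varepsilon\delta$, the strongly convex function $F(u)+\frac\varepsilon\delta\|u-w\|^2$ has its minimizer $u^*$ within $\delta$ of $w$. Thus $\|\nabla F(u^*)\|\le2\varepsilon$. Let $u^+$ minimize the same function with every $f_i$ linearized at $u$. Strong convexity and the linearization error give
$$\tfrac\varepsilon\delta\|u^+-u^*\|^2\le\tfrac L2\big(\|u^*-u\|^2+\|u^+-u\|^2\big).$$
So each such step at least halves the distance to $u^*$. The claim follows because $\nabla F$ is $(L+G^2/\gamma)$-Lipschitz.

**Remark 2 (stochastic losses).** As in [1], let $f_i$ be the expectation of $L$-smooth sample losses with gradient norms at most $G/2$. Run Algorithm 1 on fixed local sample averages. The proof uses Assumption 3 only on the ball of radius $Sr$ around the origin. On that ball the empirical objective converges uniformly to $F$, by equicontinuity and the law of large numbers. Once the error is at most $\sigma$, the quantities $\Delta$ and $\chi$ change by at most $2\sigma$. So (12) also holds in the stochastic setting, given large enough local samples.

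### 4.4 Lower Bound Analysis

The hard instance is a chain of $T$ hidden directions. Direction $j$ becomes visible only when an auxiliary variable $y$ is close to a random key $s_j$. Each device holds one piece of the key, so many devices must be contacted for each direction.

To rule out premature stationary points, the objective must pull $y$ toward the current key. The strength of the pull that smooth losses can produce determines $\theta$. Apart from the problem parameters, the notation in this subsection is new.

**Building blocks.** Fix a smooth nondecreasing $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma=1$ on $[1,\infty)$. We use three further functions.

- The clipping map $P_R(x)=\Gamma(2-\|x\|/R)\,x$ is the identity for $\|x\|\le R$. It satisfies $\|P_R\|\le2R$, $\|\nabla P_R\|\le C$ and $\|\nabla^2P_R\|\le C/R$.
- The Huber function $H_R$ has $H_R(0)=0$, and $\nabla H_R$ is the projection onto the ball of radius $R$.
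- The smooth nonincreasing function $V$ vanishes on $[-1,1]$, has $V'=-1$ on $(-\infty,-2]\cup[2,3]$, and is constant on $[4,\infty)$.

The variable is $(x,y)\in\mathbb R^{d'}\times\mathbb R^N$. Draw a uniformly random orthonormal family $u_1,\dots,u_T\in\mathbb R^{d'}$ and independent uniform keys $s_1,\dots,s_T\in\{\pm N^{-1/2}\}^N$. Let $R=C_R\sqrt T$ and $\xi_j=\langle u_j,P_R(x)\rangle$. The current key $\zeta(x)$ is defined by

$$\Theta_0=0,\qquad\Theta_j=\Gamma\Big(1-\sum_{l\ge j}\Gamma(\xi_l-2)^2\Big),\qquad \omega_j=\Theta_j-\Theta_{j-1},\qquad \zeta(x)=\sum_{j=1}^T\omega_js_j .$$

The $\omega_j$ are nonnegative with sum at most one. Thus $\zeta(x)$ lies in the cube $\mathcal Z=[-N^{-1/2},N^{-1/2}]^N$.

Device $i$ has the loss $\bar f_i(x,y)=U(x,y)+\phi_i(\zeta(x),y)$, with the common part

$$U(x,y)=\sum_{j=1}^T\Big[AV(\xi_j)-\eta\,\Gamma\big(2-10\|y-s_j\|\big)\arctan\xi_j\Big]+H_R(x)-H_{R/2}(x).$$

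The universal constants $\eta,A,C_R$ are chosen in Lemma 7. At regularization $\bar\gamma$, the objective is $\bar F=U+Q(\zeta(x),y)$, where $Q$ is the aggregate (1) of the couplings $\phi_i$.

**Lemma 5.** For any $\alpha\in[-1,1]^T$, the function $W=\sum_j\alpha_j\omega_j$ has value, gradient and Hessian of norm at most $C$, both in $\xi$ and in $x$.

*Proof.* Clearly $|W|\le1$. Put $t_l=\Gamma(\xi_l-2)^2$, $\Sigma_j=\sum_{l\ge j}t_l$ and $\alpha_{T+1}=0$. Then

$$\frac{\partial W}{\partial t_l}=-\sum_{j\le l}(\alpha_j-\alpha_{j+1})\Gamma'(1-\Sigma_j),\qquad \frac{\partial^2W}{\partial t_l\partial t_{l'}}=\sum_{j\le\min(l,l')}(\alpha_j-\alpha_{j+1})\Gamma''(1-\Sigma_j).$$

The sequence $\Sigma_j$ is monotone, and $\Gamma',\Gamma''$ have bounded variation. Summation by parts therefore bounds both expressions by $C$. They vanish unless their indices lie in $I=\{l:\Sigma_l<1\}$.

Now $\sum_{l\in I}(dt_l/d\xi_l)^2\le C\sum_{l\in I}t_l\le C$, and $|d^2t_l/d\xi_l^2|\le C$. So the gradient in $\xi$ is bounded, and the Hessian is a bounded diagonal matrix plus a matrix of bounded Frobenius norm. The bounds on $P_R$ transfer these estimates to $x$. ∎

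**The three couplings.** Let $\varrho=2+2\sup\|\nabla P_1\|$, and let $C_1$ be a large universal constant. In each coupling, the coordinates of $\zeta$ form $k$ equal blocks, and each $\phi_i$ depends on at most one block. In I and II, we take $k=N=\lfloor n/2\rfloor$ and label the devices by pairs $(i,\pm)$ with $i\le N$.

**I.** For $\bar\gamma\le1$, let
$$\phi_{i,\pm}=\pm9\sqrt N(y_i-\zeta_i).$$

**II.** For $\bar\gamma=ab$, where $a,b\ge C_1$ and $a\le b^2$, let
$$\phi_{i,\pm}=(1-a/b)H_2(y)\pm a\sqrt Ny_i+ab\log\big(1\mp\sqrt N\zeta_i/a\big).$$

**III.** For $k\in\{2,n\}$ and $\bar\gamma\ge C_1\sqrt k$, let $N=2n$. Split the devices into $k$ groups of sizes $n_l\ge n/(2k)$. A device in group $l$ has
$$\phi_i=H_\varrho(y)-(n/n_l)\langle P_\varrho(y),\zeta^{(l)}\rangle,$$
where $\zeta^{(l)}$ is $\zeta$ with all blocks but the $l$-th set to zero.

If $n$ is odd, the spare device in I and II receives a very negative constant, plus the common Huber term in II.

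**Lemma 6.** Each coupling has the following properties for $\zeta,\zeta'\in\mathcal Z$.

(a) Let $(g_\zeta,g_y)\in\partial Q(\zeta,y)$ with $\|g_y\|\le1/100$. Then $\|y-\zeta\|\le1/10$ and $\|g_\zeta\|_1\le C\sqrt N$.

(b) $Q(\zeta',0)-Q(\zeta,y)\le C$ for all $y$.

*Proof.* The weight of a spare device can be made uniformly as small as we wish, and the coupling gradients are bounded. So it changes subgradients and differences of $Q$ arbitrarily little. We therefore ignore it and prove (a) under the weaker hypothesis $\|g_y\|\le1/50$.

*Coupling I.* Here $Q$ is a nonnegative convex function of $y-\zeta$ that vanishes at zero, and $Q(\zeta',0)\le9$. This gives (b). Convexity of $t\mapsto\cosh\sqrt t$ gives

$$Q\ge\bar\gamma\log\cosh(9\|y-\zeta\|/\bar\gamma)\ge9\|y-\zeta\|-\log2 .$$

The final bound also holds for $\bar\gamma=0$. If $\|y-\zeta\|>1/10$, then $\|g_y\|\ge Q/\|y-\zeta\|>2$. Since $g_\zeta=-g_y$, part (a) follows.

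*Coupling II.* Put $\mu=a/b$ and $\iota=1/a+1/b$. Since $a\le b^2$, we have $(1+\mu)\iota^2=O(1/C_1)$. Define

$$Y_i=\frac{\sqrt Ny_i}b,\quad \alpha_i=\frac{\sqrt N\zeta_i}a,\quad E_i=\cosh Y_i-\alpha_i\sinh Y_i,\quad E_i'=\sinh Y_i-\alpha_i\cosh Y_i,$$

and $Z=\frac1N\sum_iE_i$. Then $Q=(1-\mu)H_2(y)+ab\log Z$, and

$$g_y=(1-\mu)\nabla H_2(y)+av,\qquad v_i=\frac{E_i'}{\sqrt NZ}.\tag{13}$$

If $\|g_y\|\le1/50$, then $\|v\|\le3\iota$. The identity $E_i^2-E_i'^2=1-\alpha_i^2$ gives

$$E_i\ge\sqrt{1-a^{-2}},\qquad Z^2\le\frac1N\sum_iE_i^2\le1+Z^2\|v\|^2 .$$

Hence $Z=1+O(\iota^2)$ and $\frac1N\sum_iE_i^2\le2$.

Freeze this value of $Z$, and regard the right side of (13) as a map $\mathcal G$ of $y$. We have
$$\partial(av_i)/\partial y_i=\mu E_i/Z\ge\mu-O(\mu\iota^2).$$
It follows that $\mathcal G$ is monotone on $\mathbb R^N$ and $\frac12$-strongly monotone on the ball of radius 2. For $\mu\ge1$, this uses that $\nabla H_2$ is 1-Lipschitz. For $\mu<1$, it uses that $\nabla H_2$ is monotone and is the identity on that ball.

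At the argument $\zeta$ we have $|Y_i|\le1/b$, so

$$\mathcal G(\zeta)_i=\zeta_i\Big(1-\mu+\frac{\mu\sinh(Y_i)/Y_i-\cosh Y_i}Z\Big)=\zeta_i\,O\big((1+\mu)\iota^2\big).$$

Thus $\|\mathcal G(\zeta)\|\le1/50$ for large $C_1$. Monotonicity along the segment from $\zeta$ to $y$ gives
$$\tfrac12\min\{\|y-\zeta\|,1\}\le\|\mathcal G(y)-\mathcal G(\zeta)\|\le1/25,$$
so $\|y-\zeta\|\le1/10$. Next, $|\sinh Y_i|\le|Y_i|\cosh Y_i\le2|Y_i|E_i$. By Cauchy–Schwarz,

$$\frac{\|g_\zeta\|_1}{\sqrt N}=\frac b{NZ}\sum_i|\sinh Y_i|\le C\|y\|\le C .$$

This proves (a).

For (b), note that $Q(\zeta',0)=0$. Since $Z\ge\frac12\cosh(\|y\|/b)$ and $a>2\mu$, the function $Q(\zeta,\cdot)$ is coercive. By (a), any minimizer has $\|y\|\le1.1$. At such a point, $|\sinh Y-Y|\le\cosh Y-1$ gives $Z\ge1+t$, where

$$t=\Big(1-\frac1a\Big)\frac{\|y\|^2}{2b^2}-\frac{\|y\|}{ab},\qquad |t|\le\frac{2\iota}b .$$

Hence $ab\log Z\ge ab(t-t^2)\ge\mu\|y\|^2/2-C$, and so $Q\ge-C$.

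*Coupling III.* We have $|\phi_i-H_\varrho(y)|\le4\varrho\sqrt k$. For large $C_1$, all weights therefore lie in $[0.99/n,1.01/n]$. Thus
$$g_y=\nabla H_\varrho(y)-\nabla P_\varrho(y)^{T}\tilde\zeta\quad\text{with}\quad\|\tilde\zeta-\zeta\|\le1/100 .$$
By the choice of $\varrho$, the bound $\|g_y\|\le1/50$ forces $\|y\|<\varrho$. Then $g_y=y-\tilde\zeta$ and $\|g_\zeta\|\le1.01\|y\|$, which proves (a). Finally, $Q(\zeta',0)=0$ and $Q\ge\frac1n\sum_i\phi_i\ge-2\varrho$, which proves (b). ∎

**Lemma 7.** There are universal $\eta,A,C_R,C_0$ such that the following holds whenever the keys are at pairwise distance at least $1/2$.

(a) For couplings I, II and III respectively, each $\bar f_i$ is $C_0$-, $C_0b$- and $C_0\sqrt k$-smooth. The gradient of $\phi_i(\zeta(x),y)$ has norm at most $C\sqrt n$, $C(a\sqrt n+b)$ and $C\sqrt k$ respectively. Also $\|\nabla U\|\le C\sqrt T$.

(b) $\bar F(0)-\inf\bar F\le CT$.

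(c) If $\xi_T<2$, every vector in $\partial\bar F(x,y)$ has norm greater than $\eta/10$.

*Proof.* The factors $\Gamma(2-10\|y-s_j\|)$ have disjoint supports. So the sum in $U$ has bounded Hessian and gradient $O(\sqrt T)$ in $(\xi,y)$. Since $\|\nabla^2P_R\|\le C/\sqrt T$, the function $U$ is $C$-smooth.

For the couplings, apply Lemma 5 to $\sqrt N\zeta_i$ in I and II. In III, apply it to $\sqrt k\langle v,\zeta^{(l)}\rangle$ for unit vectors $v$. The chain rule then gives (a). Part (b) follows from $U(0)=0$, $U\ge-CT$ and Lemma 6(b).

For (c), suppose that some subgradient has norm at most $\eta/10$. Let $(g_\zeta,g_y)$ be the corresponding subgradient of $Q$. We have $\|\nabla_yU\|\le C\eta$, so $\|g_y\|\le1/100$ once $\eta$ is small. By Lemma 6(a), $\|y-\zeta\|\le1/10$ and $|\langle g_\zeta,s_j\rangle|\le C$ for all $j$.

Hold $g_\zeta$ fixed and put $W=\sum_j\langle g_\zeta,s_j\rangle\omega_j$. The coupling contributes $\nabla_xW$ to the subgradient. By Lemma 5, the gradient of $W$ is bounded by a constant independent of $A$ and $C_R$.

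It follows that $\|\nabla(H_R-H_{R/2})(x)\|\le CA\sqrt T$. Choose $C_R$ large compared with $A/\eta$. Then $\|x\|<R$, and this gradient equals $\lambda x$ with $0\le\lambda\le\eta/100$. The component of the subgradient along $u_j$ is therefore

$$AV'(\xi_j)-\frac{\eta\,\Gamma(2-10\|y-s_j\|)}{1+\xi_j^2}+\frac{\partial W}{\partial\xi_j}+\lambda\xi_j.\tag{14}$$

For large $A$, this is below $-1$ whenever $\xi_j\in(-\infty,-2]\cup[2,3]$. So every $\xi_j$ lies in $(-2,2)\cup(3,\infty)$.

Since $\xi_T<2$, there is a least $j$ with $|\xi_l|<2$ for all $l\ge j$. Either $j=1$ or $\xi_{j-1}>3$. In both cases $\zeta=s_j$ and $\partial W/\partial\xi_j=0$. As $\|y-s_j\|\le1/10$, expression (14) is at most $-\eta/5+\eta/50<-\eta/10$. This is a contradiction. ∎

**Lemma 8.** Let $t_0=\max\{1,\lfloor k/(2m)\rfloor\}$, let $n\ge C\log(2\tau T)$, and let $d'$ be large enough. For any protocol with at most $Tt_0$ rounds, with probability at least $1/2$ the keys are at pairwise distance at least $1/2$ and the output has $|\xi_T|<1$.

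*Proof.* Divide the rounds into $T$ stages of length $t_0$. Consider a simulated run in which the queries of stage $j$ are answered with $\xi_l$ replaced by zero for all $l\ge j$. An answer of device $i$ then depends only on $u_1,\dots,u_{j-1}$, on $s_1,\dots,s_{j-1}$, and on that device's block of $s_j$.

Call a query in stage $j$ *good* if $|\xi_l|<1$ and $\|y-s_l\|>1/5$ for all $l\ge j$. Near a good query, the simulated and true losses coincide. So the two runs agree if all simulated queries are good.

Fix a simulated query in stage $j$. Condition on the protocol's randomness, the earlier directions and keys, and the blocks of $s_j$ available to the querying device. There are at most $(t_0-1)m+1\le k/2$ such blocks. Hence each $s_l$ with $l\ge j$ still has at least $N/2$ independent uniform signs.

The event $\|y-s_l\|\le1/5$ allows at most $N/25$ sign disagreements between $y$ and $s_l$. By Hoeffding's inequality, it has probability at most $e^{-N/6}$.

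Each $u_l$ with $l\ge j$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d'-T$. Since $\|P_R\|\le2R$, Chebyshev's inequality gives $\Pr(|\xi_l|\ge1)\le4R^2/(d'-T)$. The same bound applies to $\xi_T$ at the simulated output.

Finally, two keys are within distance $1/2$ with probability at most $e^{-N/3}$. There are at most $Tn\tau$ queries, and $N\ge n/3$. A union bound finishes the proof. ∎

**Theorem 2.** There are universal constants $c,C>0$ such that, for all $\gamma\ge0$, $1\le m\le n$ and $\tau\ge1$ with

$$\varepsilon\le c\min\{\sqrt{L\Delta},\,G/\sqrt n\},\qquad n\ge C\log(\tau L\Delta/\varepsilon^2),$$

the round complexity is

$$\mathcal R=\Theta\Big(\frac nm+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt n+n\theta}m\Big)\Big).$$

*Proof.* Theorem 1 gives the upper bound. We prove the lower bound in three steps.

*Step 1: the term $n/m$.* Let $v$ be $5\varepsilon/L$ times a uniformly random one of ten coordinate vectors. Give one uniformly random device the loss
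$$\gamma\log n+\varepsilon^2/L+LH_{3\varepsilon/L}(w-v),$$
and give all other devices the loss zero. Assumptions 1–3 hold.

The special device always has weight at least $1/2$. So every $\varepsilon$-solution is within $3\varepsilon/L$ of $v$, and hence identifies $v$. A protocol with $t$ rounds therefore succeeds with probability at most $tm/n+1/10$. This gives $\mathcal R\ge n/(2m)$.

*Step 2: scaling.* Take one of the couplings, and let $\bar L\ge C_0$ bound the smoothness constants in Lemma 7(a). Put $\varepsilon'=10\varepsilon/\eta$ and

$$f_i(w)=\frac{\bar L\varepsilon'^2}L\,\bar f_i\Big(\frac{Lw}{\bar L\varepsilon'}\Big),\qquad \bar\gamma=\frac{L\gamma}{\bar L\varepsilon'^2},\qquad T=\Big\lfloor\frac{c'L\Delta}{\bar L\varepsilon^2}\Big\rfloor,$$

with a small universal $c'$. Suppose that $\bar\gamma$ is admissible for the coupling and that Assumption 2 holds; Step 3 checks both.

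Let $T\ge1$. When the keys are separated, Lemma 7(a,b) gives Assumptions 1 and 3. The scaling multiplies gradients by $\varepsilon'$. Moving $w$ by $\varepsilon/L$ changes $\xi_T$ by less than one, provided $C_0$ is large. By Lemma 7(c), a point with $|\xi_T|<1$ is thus not an $\varepsilon$-solution.

By Lemma 8, every protocol with $Tt_0$ rounds fails with probability at least $1/2$ on some valid instance. So $\mathcal R\ge Tt_0$, which is also true for $T=0$. Step 1 gives $2\mathcal R\ge t_0$. Therefore

$$\mathcal R\ge\frac{(T+1)t_0}3\gtrsim\frac{L\Delta}{\bar L\varepsilon^2}\Big(1+\frac km\Big).\tag{15}$$

*Step 3: choosing the coupling.* Let $\Upsilon=L\gamma/(C_0\varepsilon'^2)$. For couplings I and III, Assumption 2 follows from Lemma 7(a) and $\varepsilon\sqrt n\le cG$.

If $\Upsilon\le C_1^4$, use coupling I with $\bar L=C_0C_1^4$. Then $\bar\gamma\le1$, and (15) gives $\mathcal R\gtrsim nL\Delta/(m\varepsilon^2)$. This dominates every term in the claim.

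Now let $\Upsilon>C_1^4$. Coupling III with $k=2$ and $\bar L=C_0\sqrt2$ is admissible, and gives $\mathcal R\gtrsim L\Delta/\varepsilon^2$. For a small universal $c_1$, set

$$a=\min\Big\{\sqrt\Upsilon,\ \frac{c_1G}{\varepsilon\sqrt n}\Big\},\qquad b=\sqrt{\Upsilon/a}.$$

If $c\le c_1/C_1$, then $a,b\ge C_1$ and $a\le b^2$. By (3), we also have $1/b\gtrsim\theta$. There are two cases.

- If $b\le\sqrt n$, use coupling II with $\bar L=C_0b$. Then $\bar\gamma=\Upsilon/b=ab$. The gradients differ by at most $C\varepsilon a\sqrt n\le G$, by the choice of $c_1$. Inequality (15) gives $\mathcal R\gtrsim\frac{L\Delta}{\varepsilon^2}\cdot\frac n{mb}$, and $n/b\gtrsim\sqrt n+n\theta$.
- If $b>\sqrt n$, use coupling III with $k=n$ and $\bar L=C_0\sqrt n$. Then $\bar\gamma=ab^2/\sqrt n\ge C_1\sqrt n$. Inequality (15) gives $\mathcal R\gtrsim\frac{L\Delta}{\varepsilon^2}\cdot\frac{\sqrt n}m$, and $\sqrt n\gtrsim n\theta$.

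Taking the largest of these bounds and the bound of Step 1 proves the theorem. ∎

**Remark 3 (bounded gradients).** By Lemma 7(a), decreasing $c$, $c'$ and $c_1$ ensures that the hard instances satisfy $\|\nabla f_i\|\le(G+\sqrt{L\Delta})/2$. So when $G^2\ge L\Delta$, Theorem 2 remains true with Assumption 2 replaced by the bounded-gradient condition $\|\nabla f_i\|\le G$ used in [1].

## 5 Conclusion

We have determined the round complexity of nonconvex KL-regularized robust FL up to universal constants. In device contacts, the compositional formulation is as cheap as ordinary FL exactly when $\gamma\gtrsim\gamma_*$. For $\gamma\lesssim\varepsilon^2/L$, contacting every device at every step is optimal.

Three questions remain open. For $\varepsilon\gg G/\sqrt n$, Theorem 1 applies with $G$ replaced by $\varepsilon\sqrt n$, but we prove no matching lower bound. The lower bound also does not cover a number of local steps exponential in $n$. Finally, we do not know whether the optimal number of rounds can be attained together with an optimal number of local samples.
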